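# On the Secrecy Rate Region for the Interference Channel: Cooperative Binning of Joint Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user discrete memoryless interference channel with an external eavesdropper. We give a single-letter region, achievable with strong secrecy, that contains the region of Koyluoglu and El Gamal. The transmitters share neither a link nor secret randomness, yet they create a *virtual output*: any function of both users' variables whose cost fits in a budget set by the channel. Three results follow. First, let an arbitrary channel run in parallel with a side channel that is degraded in the eavesdropper's favor and carries private sums at a rate above a large constant depending only on the input alphabets of the first channel. We determine the largest secrecy rate of each user, and the whole secrecy capacity region if the legitimate outputs of the first channel are statistically equivalent or deterministic. Second, if the eavesdropper's channel is symmetric in the two inputs and a receiver hears both, that receiver has a positive secrecy rate exactly when it would have one with fully cooperating transmitters. Third, for every $\mu$ there are channels on which the $\mu$-letter extension of the earlier region is only the origin, while the new region is the secrecy capacity region and has arbitrarily large sum rate.

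## I. Introduction

Two transmitters communicate with their own receivers over a common medium, and both messages must be hidden from a third observer. Without the observer, the standard inner bound is that of Han and Kobayashi [3]. Koyluoglu and El Gamal [1], [2] combined it with random binning [4] and channel prefixing [5], and obtained a region achievable with weak secrecy on every discrete memoryless channel. Sen [6] later treated the superposition scheme of [7], in a one-shot and quantum setting. Related regions are known for helpers [8] and for multiple access [9]. For Gaussian channels, structured signals yield secure degrees of freedom by aligning with the linear structure of the channel [10], [11].

In [1], [2], [6], each binned variable belongs to a single transmitter. We remove this restriction in two steps: 1) the users draw from the channel two pads whose sum the receivers know, while each pad alone is hidden from the eavesdropper; 2) they spend the pads to disclose a joint function of their variables, and essentially nothing else. The function may be nonlinear and need not match any structure of the channel. The resulting region contains that of [1] (Theorem 4). It meets a single-letter converse when a sufficiently wide side channel is present (Theorem 7), and it decides when positive rates exist against a symmetric eavesdropper (Theorem 8). No fixed multi-letter extension of [1] recovers the gain (Corollary 10).

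Several ingredients come from elsewhere. Step 2 uses additive randomized encodings, introduced by Halevi, Ishai, Kushilevitz and Rabin [12]. Bitansky, Erabelli, Garg and Ishai [13] proved that every function has such an encoding with statistical security. Our Lemma 13 is a version of their theorem, and we do not claim it as new. We prove it to have an explicit linear length, following their plan of amplifying a leaky encoding, with algebraic-geometric secret sharing [14] used as a combiner [15]. Step 1 uses the shared linear hash of Körner and Marton [16]; secure sums over multiple access channels are studied in [17], [18]. The binning argument follows Yassaee, Aref and Gohari [19]. The masking in Corollary 6 and the form of (8) come from secret key agreement [20], [21], and the use of anonymity in Theorem 8 goes back to [22], [23]. Our contribution is the coding theorem and its consequences for secrecy capacity.

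Section II fixes the model. Section III gives the main result, Section IV applies it to special channels, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

A channel $\mathsf N$ is a memoryless law $p(y_1,y_2,y_e|x_1,x_2)$ on finite alphabets. Bold letters denote sequences of length $n$, and logarithms are binary. For an index set $S$, we write $T_S=(T_i)_{i\in S}$ and $r(S)=\sum_{i\in S}r_i$. Binary strings are added modulo 2.

The messages $W_1,W_2$ are independent and uniform. Transmitter $k$ maps $W_k$ to $\mathbf X_k$ using private randomness, and receiver $k$ estimates $W_k$ from $\mathbf Y_k$. A pair $(R_1,R_2)$ is achievable if there are codes with rates tending to it for which both error probabilities and $I(W_1,W_2;\mathbf Y_e)$ tend to zero. The secrecy capacity region $\mathbb C$ is the closure of the set of achievable pairs. It is convex by time sharing. All our converses also hold under the weak requirement $I(W_1,W_2;\mathbf Y_e)=o(n)$ of [1].

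We write $\mathsf N\otimes\mathsf N'$ for two independent channels used in parallel. If one transmitter controlled both inputs, the secrecy capacity to receiver $k$ would be [5]
$$C_k^{\rm co}=\max_{p(v,x_1,x_2)}\,[I(V;Y_k)-I(V;Y_e)].$$
Hence $R_k\le C_k^{\rm co}$ throughout $\mathbb C$.

### A. The Region of Koyluoglu and El Gamal

Let $T_1,\dots,T_6$ be independent given $Q$. Generate $X_1$ from $(T_1,T_2,T_3,Q)$ and $X_2$ from $(T_4,T_5,T_6,Q)$ through independent prefix channels. Put $D_1=\{1,2,4,6\}$ and $D_2=\{1,3,4,5\}$. Take message rates $\rho_i\ge0$ with $\rho_3=\rho_6=0$, and randomization rates $\rho_i^x\ge0$, such that
$$(\rho+\rho^x)(S)\le I(T_S;Y_k|T_{D_k\setminus S},Q),\qquad S\subseteq D_k,\ k=1,2,\tag{1}$$
$$\rho^x(S)\le I(T_S;Y_e|T_{S^c},Q),\qquad S\subseteq\{1,\dots,6\},\tag{2}$$
with equality in (2) for the full set. The region $\mathcal R^{\rm KE}$ of [1, Theorem 5] is the closure of the set of all pairs $(\rho_1+\rho_2,\rho_4+\rho_5)$ so obtained. Subtracting (2) for $S^c$ from the equality gives
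$$\rho^x(S)\ge I(T_S;Y_e|Q)\quad\text{for all }S.\tag{3}$$

## III. The Discrete Memoryless Interference Channel with an External Eavesdropper

Let $Q$ be a time-sharing variable, and let $T=(T_1,\dots,T_m)$ be any number of auxiliary variables, all on finite sets. Partition $\{1,\dots,m\}$ into $I_1$ and $I_2$. Transmitter $k$ owns $T^{(k)}=T_{I_k}$ and a further variable $A_k\in\mathbb F_2^L$. The joint law is
$$p(q)\,p(t^{(1)},a_1,x_1|q)\,p(t^{(2)},a_2,x_2|q)\,p(y_1,y_2,y_e|x_1,x_2).$$
For each $q$, choose a finite list $g_q$ of Boolean functions of $(t^{(1)},t^{(2)})$. Set
$$A_0=A_1+A_2,\qquad G=g_Q(T^{(1)},T^{(2)}).$$
The variables $A_k$ supply the pads, and $G$ is the virtual output. We call all these choices together a *configuration* $p$.

**Definition 1.** Let $\kappa=2^{18}$. The cost $c(f)$ of a Boolean function $f(t,t')$ is $0$ if $f$ is constant, and $1$ if $f$ is nonconstant and of the form $f_1(t)+f_2(t')$. Otherwise it is $\kappa$ times the rank over $\mathbb F_2$ of the matrix $[f(t,t')]$. The cost of a list is the sum of the costs of its members.

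**Definition 2.** $\mathcal P$ is the set of configurations satisfying
$$\mathbb E\,c(g_Q)\le H(A_1|A_0,T,Y_e,Q)-\max_{k=1,2}H(A_0|Y_k,Q).\tag{4}$$

**Definition 3.** For $r\in\mathbb R_+^m$ and $j\in\{1,2,e\}$, let
$$h_j(r)=\min_{S\subseteq\{1,\dots,m\}}\big[H(T_S|Y_j,A_0,G,Q)+r(S^c)\big].$$
For $s\in\mathbb R_+^m$, let $s^{(k)}$ equal $s$ on $I_k$ and zero elsewhere. $\mathcal R(p)$ is the set of pairs $(R_1,R_2)=(s(I_1),s(I_2))$ over all $r,s\in\mathbb R_+^m$ with
$$h_k(r+s^{(k)})=h_k(r),\qquad k=1,2,\tag{5}$$
$$h_e(r+s)=h_e(r)+R_1+R_2.\tag{6}$$

Two sufficient conditions are immediate. Equation (5) holds if some minimizing set for $h_k(r)$ contains the support of $s^{(k)}$. Equation (6) holds if
$$(r+s)(S)\le H(T_S|Y_e,A_0,G,Q)\quad\text{for all }S,\tag{7}$$
because the empty set then attains both minima.

Our main result is the following.

**Theorem 4.** *Let $\mathcal R$ be the closed convex hull of $\bigcup_{p\in\mathcal P}\mathcal R(p)$. For every discrete memoryless channel,*
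$$\mathcal R^{\rm KE}\subseteq\mathcal R\subseteq\mathbb C.$$

*Proof.* For the first inclusion, take the variables of Section II-A with $I_1=\{1,2,3\}$, constant $A_k$ and empty lists. Then (4) holds. Put $s_i=\rho_i$ and $r_i=H(T_i|Q)-\rho_i-\rho_i^x$. Every index lies in $D_1\cup D_2$, so $r_i\ge0$ by (1). Inequality (3) gives (7). For any $S$, put $S'=D_k\setminus S$. By (1) and conditional independence,
$$r(S')\ge H(T_{S'}|T_{D_k\setminus S'},Y_k,Q)\ge H(T_{S'}|T_S,Y_k,Q).$$
Replacing $S$ by $S\cup D_k$ therefore does not increase the expression minimized in $h_k(r)$. This gives (5).

For the second inclusion, fix $p\in\mathcal P$ and $r,s$ satisfying (5) and (6). We may assume $p(q)>0$ for all $q$. We first describe a key agreement protocol in which the transmitters may make public announcements.

*Transmission.* An i.i.d. sequence $\mathbf Q$ is public. Transmitter $k$ draws $(\mathbf T^{(k)},\mathbf A_k,\mathbf X_k)$ memorylessly given $\mathbf Q$, and sends $\mathbf X_k$.

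*Binning.* Independent uniformly random maps, denoted together by $\varphi$, give each $\mathbf T_i$ a public index with $\lceil2^{nr_i}\rceil$ values and a secret index with $\lceil2^{ns_i}\rceil$ values. Let $B_k$ and $K_k$ collect the public and the secret indices of transmitter $k$.

*Virtual output.* Let
$$l_0=\lceil n\max_kH(A_0|Y_k,Q)\rceil,\qquad l_1=\lceil n\,\mathbb E c(g_Q)+n^{2/3}\rceil.$$
For each $q$ and each function in $g_q$, the transmitters apply the encoders of Lemma 13 to the positions where $\mathbf Q$ equals $q$. Transmitter $k$ concatenates its strings and pads them with zeros to obtain $E_k\in\mathbb F_2^{l_1}$. If the strings are too long, or some $q$ occurs fewer than $np(q)/2$ times, both set $E_k=0$. This event depends only on $\mathbf Q$, and its probability tends to zero.

*Announcements.* Let $\Phi=(\Phi_0,\Phi_1)$ consist of independent uniform binary matrices with $l_0$ and $l_1$ rows and $nL$ columns. Transmitter $k$ announces
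$$F_k=(B_k,\ \Phi_0\mathbf A_k,\ \Phi_1\mathbf A_k+E_k).$$
The public information is $F=(\mathbf Q,\varphi,\Phi,F_1,F_2)$.

Appendix C shows that
$$H(K_k|\mathbf Y_k,F)=o(n),\qquad H(K_1,K_2|\mathbf Y_e,F)\ge n(R_1+R_2)-o(n).$$
Given $(\mathbf Q,\varphi,\Phi)$, the variables of the two transmitters are independent, and each $F_k$ is computed locally. They therefore remain independent given $F$. Lemma 12 then fixes the announcements as part of the code and yields $(R_1,R_2)\in\mathbb C$. The final code uses no public channel. ∎

The superposition scheme of [6], [7], in its classical memoryless form, is also a special case. There $T_1,T_3$ are cloud centers, included as components in the satellites $T_2,T_4$. Call $S$ *closed* if it contains the center of each of its satellites. That scheme requires (3) for closed sets. At receiver 1 it requires (1) with $D_1=\{1,2,3\}$ for the sets containing $2$, and symmetrically at receiver 2.

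Define $r,s$ as above, but condition the entropy of each satellite on its center. Appending independent dummy bits to the layers makes $r\ge0$ and changes no mutual information. Only closed sets matter in $h_j$ and in (7). The argument above, applied to the closed sets missing the desired satellite, then gives (5), and (3) gives (7).

## IV. Special Channels

### A. A Subregion with Joint Auxiliary Variables

**Definition 5.** The private-sum rate of a channel $\mathsf N'$ is
$$\sigma(\mathsf N')=\sup\big[H(A_1|A_0,Y_e')-\max_kH(A_0|Y_k')\big],$$
over all $L$ and all $p(a_1,x_1')p(a_2,x_2')$. We call $\mathsf N'$ *dominated* if each $Y_k'$ is a stochastically degraded version of $Y_e'$.

A dominated channel alone carries no secret message. For example, let $X_k'\in\mathbb F_2^L$, let $Y_e'=X_1'+X_2'$, and let the receivers see noisy versions of this sum. Taking $A_k=X_k'$ uniform gives $\sigma(\mathsf N')\ge\min_kI(A_0;Y_k')$.

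**Corollary 6.** *For a channel $\mathsf N$, fix a law*
$$p(q)\,p(x_1|q)\,p(x_2|q)\,p(u,v_1,v_2|x_1,x_2,q),$$
*where $U,V_1,V_2$ are binary strings of total length $d$. If $\sigma(\mathsf N')>\kappa d(|\mathcal X_2|+1)$, then $\mathcal R(\mathsf N\otimes\mathsf N')$ contains all nonnegative pairs with*
$$R(S)\le H(V_S|U,Y_e,Q)-\sum_{k\in S}H(V_k|U,Y_k,Q),\qquad S\subseteq\{1,2\}.$$
*Here $Y_1,Y_2,Y_e$ are the outputs of $\mathsf N$.*

*Proof.* Let $\Lambda$ be a table holding an independent sample of $p(u,v_1,v_2|x_1,x_2,q)$ for each $(x_1,x_2,q)$. Then $(U,V_1,V_2)$ can be taken to be a function of $(X_1,X_2,Q,\Lambda)$. Let $M_k$ be an independent uniform string as long as $V_k$. Choose
$$T=(M_1,M_2,(X_1,\Lambda),X_2),\quad I_1=\{1,3\},\quad G=(U,V_1+M_1,V_2+M_2).$$
Apart from an added bit of $M_2$, each bit of $G$ depends on transmitter 2 only through $X_2$. Its rank is thus at most $|\mathcal X_2|+1$. Choose the $A_k$ on $\mathsf N'$, independently of all the variables above, so that (4) holds.

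Put $r_k=H(V_k|U,Y_k,Q)$ and $s_k=R_k$ for $k=1,2$, and set the other rates to zero. Only subsets of $\{1,2\}$ then matter in $h_j$ and in (7). For these, uniformity of the masks gives
$$H(M_S|Y_j,Y_j',A_0,G,Q)=H(V_S|U,Y_j,Q).$$
For $j=k$, adding $k$ to $S$ raises this entropy by at most $r_k$, which gives (5). The assumed inequalities are (7). ∎

In general neither transmitter knows $V_1$ or $V_2$. Nevertheless, the rates are those obtained by binning these variables.

### B. Secrecy Capacity with a Side Channel

For a channel $\mathsf N$, define
$$\Delta_k=\max_{p(x_1)p(x_2)p(u,v|x_1,x_2)}\big[I(V;Y_k|U)-I(V;Y_e|U)\big].\tag{8}$$
Put
$$J=|\mathcal X_1||\mathcal X_2|,\qquad\lambda=\lceil\log(J+1)\rceil,\qquad c_0=2\kappa\lambda(|\mathcal X_2|+1).$$
Apply Carathéodory's theorem first to $V$ for each value of $U$, and then to $U$, each time preserving the relevant input law and the objective. Each variable then needs at most $J+1$ values. Hence the maximum is attained with $\lambda$-bit strings $U$ and $V$.

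**Theorem 7.** *Let $\mathsf N$ be arbitrary, and let $\mathsf N'$ be dominated with $\sigma(\mathsf N')>c_0$. The following hold for $\mathsf N\otimes\mathsf N'$.*

*(a) The largest value of $R_k$ is $\Delta_k$, both in $\mathbb C$ and in $\mathcal R$.*

*(b) If the two legitimate outputs of $\mathsf N$ have the same conditional law, as in a multiple access wiretap channel, then*
$$\mathbb C=\mathcal R=\{(R_1,R_2)\ge0:\ R_1+R_2\le\Delta_1\}.$$

*(c) If $Y_1$ and $Y_2$ are functions of $(X_1,X_2)$, with $p(y_e|x_1,x_2)$ arbitrary, then $\mathbb C=\mathcal R$. This region is the closure of the union, over $p(q)p(x_1|q)p(x_2|q)$, of the nonnegative pairs with*
$$R_1\le H(Y_1|Y_e,Q),\quad R_2\le H(Y_2|Y_e,Q),\quad R_1+R_2\le H(Y_1,Y_2|Y_e,Q).$$

*Proof.* Achievability follows from Corollary 6 with $d=2\lambda$. For (a), take $V_k=V$ and leave the other string empty. Convexity then gives (b). For (c), leave $U$ empty and take $V_k=Y_k$, which has at most $J$ values.

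For the converse, let $Z=\mathbf Y_e'$. Since $\mathsf N'$ is dominated, $W_k$ can be decoded from $(\mathbf Y_k,Z)$. Fano's inequality, secrecy and the identity [24, Lemma 17.12] give
$$\begin{aligned}nR_k-o(n)&\le I(W_k;\mathbf Y_k|Z)-I(W_k;\mathbf Y_e|Z)\\&=\sum_{i=1}^n\big[I(W_k;Y_k(i)|U_i)-I(W_k;Y_e(i)|U_i)\big],\end{aligned}$$
where $U_i=(Z,Y_k(1),\dots,Y_k(i-1),Y_e(i+1),\dots,Y_e(n))$. The inputs $X_1(i)$ and $X_2(i)$ are independent. Given both, the outputs of $\mathsf N$ at time $i$ are independent of $(W_1,W_2,U_i)$. Each summand is therefore at most $\Delta_k$, which proves (a).

In case (b), both messages can be decoded from $(\mathbf Y_1,Z)$, so the same argument applies to the pair $(W_1,W_2)$.

In case (c), for $S\subseteq\{1,2\}$,
$$nR(S)-o(n)\le H(W_S|\mathbf Y_e,Z)\le H(\mathbf Y_S|\mathbf Y_e)+o(n)\le\sum_iH(Y_S(i)|Y_e(i))+o(n).$$
Take $Q$ to be a uniform time index. ∎

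### C. Existence of Positive Secrecy Rates

The next result needs no side channel, because the channel itself supplies the pads.

**Theorem 8.** *Fix $k$. Suppose there are laws $\pi_1,\pi_1'$ on $\mathcal X_1$ and $\pi_2,\pi_2'$ on $\mathcal X_2$ such that:*

*(i) $Y_e$ has the same law under $\pi_1'\times\pi_2$ and under $\pi_1\times\pi_2'$;*

*(ii) under each of these two inputs, the law of $Y_k$ is at total variation distance at least $\theta>0$ from its law under $\pi_1\times\pi_2$.*

*Then, for some $\eta>0$ depending only on $\theta$ and the alphabet sizes,*
$$\eta\,C_k^{\rm co}\le\max_{\mathbb C}R_k\le C_k^{\rm co}.$$
*In particular, user $k$ has a positive secrecy rate if and only if $C_k^{\rm co}>0$. Conditions (i) and (ii) hold for some $\theta>0$ whenever $\mathcal X_1=\mathcal X_2$, $p(y_e|a,b)=p(y_e|b,a)$, and $p(y_k|x_1,x_2)$ depends on each input.*

*Proof.* Set the other user's rate to zero. We may then replace its receiver's output by a copy of $Y_k$.

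Use two slots, labeled $0$ and $1$, of $n_0$ channel uses each. Transmitter $i$ draws a uniform bit $A_i$. It sends i.i.d. $\pi_i'$ symbols in slot $A_i$ and i.i.d. $\pi_i$ symbols in the other slot. If $A_0=1$, then by (i) the eavesdropper learns nothing about $A_1$. Hence $H(A_1|A_0,Y_e^{2n_0})\ge1/2$.

Some slot has input law $\pi_1\times\pi_2$ exactly when $A_0=0$. The receiver tests whether the empirical distribution in either slot is within $\theta/2$ of the corresponding output law. By (ii), the law of large numbers and Fano's inequality, $H(A_0|Y_k^{2n_0})\le1/4$ for some $n_0$ depending only on $\theta$ and $|\mathcal Y_k|$.

Take $n_1=4c_0+1$ independent repetitions. The extension $\mathsf N'=\mathsf N^{\otimes2n_0n_1}$ then has $\sigma(\mathsf N')>c_0$. By Corollary 6 and Theorem 4, the rate $\Delta_k/(2n_0n_1+1)$ is achievable on $\mathsf N$.

Next, $\Delta_k\ge C_k^{\rm co}/J$. Indeed, the uniform law on $\mathcal X_1\times\mathcal X_2$ is a product law, and it is a mixture in which the input law attaining $C_k^{\rm co}$ has weight $1/J$. Let $U$ indicate that component. Use the optimal $V$ on it and a constant $V$ otherwise.

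For the last assertion, take $\pi_1=\pi_2=\pi$ and $\pi_1'=\pi_2'=\pi'$, so that (i) holds. Equality of the laws of $Y_k$ under $\pi'\times\pi$ and $\pi\times\pi$ is a polynomial condition on $(\pi,\pi')$. If it held identically, point masses would show that $p(y_k|x_1,x_2)$ does not depend on $x_1$. The same reasoning applies to $\pi\times\pi'$. A generic pair violates both equalities. ∎

The proof also shows that the side channel in Theorem 7 need not be an adder. Sufficiently many parallel binary OR channels, observed by all three terminals, will do.

### D. Examples and Discussion

We first give a condition under which the earlier region is trivial for every choice of auxiliary variables.

**Proposition 9.** *Suppose that $I(V;Y_k)\le I(V;Y_e)$ for $k=1,2$ under every law of the form $p(v,x_1)p(x_2)$ or $p(x_1)p(v,x_2)$. Then $\mathcal R^{\rm KE}=\{(0,0)\}$.*

*Proof.* Take $S=D_k$ and subtract (3) from (1). This gives
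$$R_k\le I(V_1,V_2;Y_k|Q)-I(V_1,V_2;Y_e|Q),\tag{9}$$
where $V_i$ is the part of $T_{D_k}$ owned by transmitter $i$. The right side equals
$$[I(V_1;Y_k|Q)-I(V_1;Y_e|Q)]+[I(V_2;Y_k|V_1,Q)-I(V_2;Y_e|V_1,Q)].$$
The pairs $(V_1,X_1)$ and $(V_2,X_2)$ are independent given $Q$, so the hypothesis makes both brackets nonpositive. ∎

The superposition scheme described after Theorem 4 also implies (9), so the examples below apply to it as well.

*A binary channel.* Let $Y_e$ equal $X_1$ or $X_2$ with probability $1/2$ each. Let $Y_1=Y_2$ be the product $X_1X_2$, flipped with probability $1/3$. If $X_2$ is Bernoulli$(t)$ and independent of $X_1$, then
$$\Pr(Y_e=1|x_1)=\frac{x_1+t}{2},\qquad\Pr(Y_1=1|x_1)=\frac{1+tx_1}{3}.$$
The second channel is obtained from the first by outputting $1$ with probability $(1-t^2+2tY_e)/3$. By symmetry and Proposition 9, $\mathcal R^{\rm KE}$ is the origin.

For uniform inputs, however, $X_1+X_2$ is independent of $Y_e$ and is not independent of $Y_1$. Thus $C_k^{\rm co}>0$, and by Theorem 8 both users have positive secrecy rates.

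The gap can also be made arbitrarily large on channels whose capacity region we know exactly.

**Corollary 10.** *For all integers $\mu,\ell\ge1$, there is a channel with*
$$\mathcal R=\mathbb C=\{(R_1,R_2)\ge0:\ R_1+R_2\le\ell/12\}$$
*whose $\mu$-letter extension has $\mathcal R^{\rm KE}=\{(0,0)\}$.*

*Proof.* Let $\circ$ be the operation of any Latin square of order $2^\ell$. In $\mathsf N$, both receivers see $X_1\circ X_2$ with probability $1/3$ and an erasure otherwise. The eavesdropper sees each input with probability $1/2$ and an erasure in its place otherwise.

In $\mathsf N'$, the inputs lie in $\mathbb F_2^L$, and the eavesdropper sees their sum $A_0$. Both receivers see $A_0$ with probability $\delta=12^{-\mu}/\mu$ and an erasure otherwise. The four erasure events are independent. Choose $L>c_0/\delta$, so that Theorem 7(b) applies to $\mathsf N\otimes\mathsf N'$.

For any $U,V$ in (8),
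$$I(V;Y_1|U)=\tfrac13I(V;X_1\circ X_2|U),\qquad I(V;Y_e|U)\ge\tfrac14I(V;X_1\circ X_2|U).$$
Hence $\Delta_1\le\ell/12$. Uniform inputs with constant $U$ and $V=X_1\circ X_2$ give equality, since this $V$ is independent of each single input.

Now let bold letters denote blocks of length $\mu$. Suppose the inputs of transmitter 2 are independent of the pair formed by $V$ and the inputs of transmitter 1. Put $I_e=I(V;\mathbf Y_e,\mathbf A_0)$.

Given $\mathbf X_2$, the output $\mathbf Y_1$ is equivalent to $\mathbf X_1$ with each symbol kept with probability $1/3$. This can be produced from the eavesdropper's view of $\mathbf X_1$ by erasing each symbol again with probability $1/3$. The second stage erases everything with probability $3^{-\mu}$, so
$$I(V;\mathbf Y_1)\le I(V;\mathbf Y_1|\mathbf X_2)\le(1-3^{-\mu})I(V;\mathbf Y_e).\tag{10}$$
The eavesdropper sees both blocks in full with probability $4^{-\mu}$, so $I(V;\mathbf X_1,\mathbf X_2,\mathbf A_0)\le4^\mu I_e$. The block $\mathbf Y_1'$ is entirely erased except with probability at most $\mu\delta$. Therefore
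$$I(V;\mathbf Y_1,\mathbf Y_1')\le(1-3^{-\mu})I_e+\mu\delta\,4^\mu I_e=I_e.$$
The same holds with the transmitters exchanged, and Proposition 9 applies. ∎

Inequality (10) holds for every block length, so $\mathsf N$ alone has zero secrecy capacity. So does $\mathsf N'$. Thus two channels that are each useless for secrecy can have arbitrarily large secrecy capacity when used together.

## V. Conclusion

We have enlarged the cooperative binning and channel prefixing region by a virtual output that depends on both transmitters. The new region is achievable with strong secrecy and is tight for the classes in Theorem 7(b) and (c). Under the conditions of Theorem 8, separate transmitters have a positive secrecy rate whenever cooperating ones do. The constant $\kappa$ has not been optimized, and the side channel required by Theorem 7 is correspondingly large. We do not determine the secrecy capacity region of a general channel.

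## Appendix A: Two Lemmas on Random Binning

**Lemma 11.** *Let $(\mathbf T_1,\dots,\mathbf T_m,\mathbf O)$ be i.i.d. over time on finite alphabets. Let $\varphi_1,\dots,\varphi_m$ be random maps, independent of each other and of the source. Suppose $\varphi_i$ has $N_i=2^{nr_i+o(n)}$ values, and two distinct sequences collide under it with probability at most $1/N_i$. Put $B=(\varphi_i(\mathbf T_i))_i$.*

*(a) $H(B|\mathbf O,\varphi)=n\min_S[H(T_S|O)+r(S^c)]+o(n)$.*

*(b) If $r(S)<H(T_S|O)$ for all nonempty $S$, then $\sum_i\log N_i-H(B|\mathbf O,\varphi)$ tends to zero exponentially.*

*Proof.* Write $N_S=\prod_{i\in S}N_i$. For every $S$, the entropy is at most $nH(T_S|O)+\log N_{S^c}$.

For the lower bound, fix $(\mathbf t,\mathbf o)$ and group the sequences $\mathbf t'$ by the set $S$ of components in which they equal $\mathbf t$. This gives
$$\mathbb E_\varphi\sum_{\mathbf t'}p(\mathbf t'|\mathbf o)\,1\{\varphi(\mathbf t')=\varphi(\mathbf t)\}\le\sum_S\frac{p(\mathbf t_S|\mathbf o)}{N_{S^c}}.$$
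By Jensen's inequality,
$$H(B|\mathbf O,\varphi)\ge-\mathbb E\log\sum_S\frac{p(\mathbf T_S|\mathbf O)}{N_{S^c}}.\tag{11}$$
The sum is at most $2^m$ times its largest term, and $-\frac1n\log p(\mathbf T_S|\mathbf O)\to H(T_S|O)$ in $L^1$. This proves (a).

For $0<\xi\le1$, use $\ln(1+x)\le x^\xi/\xi$ and the subadditivity of $x^\xi$ in (11). The difference in (b) is then at most
$$\frac1{\xi\ln2}\sum_{S\ne\emptyset}N_S^\xi\,\big(\mathbb E\,p(T_S|O)^\xi\big)^n.$$
Since $\log\mathbb E\,p(T_S|O)^\xi=-\xi H(T_S|O)+O(\xi^2)$, this decays exponentially for small $\xi$. ∎

**Lemma 12.** *For each large $n$, let $(K_1,\mathbf X_1)$ and $(K_2,\mathbf X_2)$ be independent given a finite random variable $F$, and let the channel act on $(\mathbf X_1,\mathbf X_2)$. Suppose $K_k$ has at most $2^{nR_k+o(n)}$ values, and*
$$H(K_k|\mathbf Y_k,F)=o(n),\qquad H(K_1,K_2|\mathbf Y_e,F)\ge n(R_1+R_2)-o(n).$$
*Then $(R_1,R_2)\in\mathbb C$.*

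*Proof.* Fix $\epsilon>0$ smaller than half of each positive $R_k$. By the hypotheses, we can fix $n$ such that $H(K_k|\mathbf Y_k,F)<n\epsilon$ and $H(K_S|\mathbf Y_e,F)>n(R(S)-\epsilon)$ for all nonempty $S$.

Take $n'$ independent copies. For each user with $R_k>0$, randomly bin the $n'$ copies of $K_k$ into a message $W_k$ and an index $L_k$, of $n(R_k-2\epsilon)$ and $n\epsilon$ bits per copy. For a user with $R_k=0$, make both constant. Let $\Gamma$ consist of the copies of $F$, the indices $L_k$ and the binning maps. Let $Z$ be the eavesdropper's entire observation.

By the Slepian–Wolf theorem [25], receiver $k$ recovers $W_k$ from its output and $\Gamma$ with error probability tending to zero as $n'\to\infty$. By Lemma 11(b) and the chain rule,
$$\log|\mathcal W_1\times\mathcal W_2|-H(W_1,W_2|Z,\Gamma)$$
is exponentially small in $n'$. By Markov's inequality, there is a value $\gamma$ of $\Gamma$ at which this deficit and the sum of the error probabilities are each at most three times their averages.

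Condition on $\Gamma=\gamma$. By Pinsker's inequality, the law of $(W_1,W_2,Z)$ is exponentially close in total variation to one in which the messages are uniform and independent of $Z$. The two message–input pairs are still independent.

Let encoder $k$ draw its input from its conditional law given $(W_k,\Gamma)=(w_k,\gamma)$, and arbitrarily if that event has probability zero. Feeding these encoders uniform messages changes the joint law by an exponentially small total variation distance. The error probabilities therefore tend to zero. So does $I(W_1,W_2;Z)$, by continuity of entropy, since the logarithms of the alphabet sizes are $O(n')$. Finally, let $\epsilon\to0$. ∎

## Appendix B: Additive Encodings of Linear Length

We use one result on function fields. The tower of Garcia and Stichtenoth [26] contains, for every $i\ge1$, a function field over $\mathbb F_{q^2}$ of genus at most $q^i$ with at least $(q-1)q^i$ rational places. We take $q=16$.

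**Lemma 13** (cf. [13]). *Let $f(t,t')$ be a Boolean function on finite sets. For all large $n$, there are independently randomized maps $E_1,E_2$ into $\mathbb F_2^{c(f)n}$, and numbers $\epsilon_n\to0$, with the following properties. For all $\mathbf t,\mathbf t'$, put $D=E_1(\mathbf t)+E_2(\mathbf t')$ and $\mathbf f=(f(t(i),t'(i)))_{i\le n}$. Then a fixed decoder recovers $\mathbf f$ from $D$ with error probability at most $\epsilon_n$, and the law of $D$ is within total variation distance $\epsilon_n$ of a law depending only on $\mathbf f$.*

*Proof.* A constant function needs no encoding. If $f=f_1+f_2$, encoder $k$ outputs the values of $f_k$.

Otherwise write $f(t,t')=\sum_{j=1}^{\varrho}u_j(t)v_j(t')$, where $\varrho$ is the rank. At each position, encoder 1 draws bits $z_1,\dots,z_\varrho$ uniformly subject to a zero sum. The bits $u_jv_j+z_j$ are then uniform subject to having sum $f$. So it suffices to encode $N=\varrho n$ instances of $uv+z$ in $\kappa N$ bits, where encoder 1 holds $u,z$ and encoder 2 holds $v$.

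*Step 1: a product of two bits.* Each encoder holds one bit. It outputs $0\in\mathbb F_2^{15}$ if its bit is $1$, and a uniform element otherwise. The sum is zero if the product is $1$ and uniform otherwise. Its law depends only on the product, which it reveals with error probability at most $2^{-15}$.

*Step 2: a leaky product in $\mathbb F_{256}$.* Encoder 1 holds $\alpha,\tau$, encoder 2 holds $\beta$, and the target is $\gamma=\alpha\beta+\tau$. Subscripts on these elements denote coordinates in a binary basis $e_1,\dots,e_8$. Let $h,i\in\{1,\dots,8\}$ and $l\in\{1,\dots,10\}$.

Encoder 2 draws bits $b_{hil}$ uniformly subject to $\sum_lb_{hil}=\beta_i$ for all $h,i$. Encoder 1 draws bits $w_{hil}$ uniformly subject to $\sum_{i,l}w_{hil}=\tau_h$ for all $h$. Define
$$o_{hil}=w_{hil}+b_{hil}(\alpha e_i)_h,\qquad\text{so that}\qquad\sum_{i,l}o_{hil}=\gamma_h.\tag{12}$$
For each triple, apply Step 1 to the two products
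$$w_{hil}(1+b_{hil})=o_{hil}(1+b_{hil}),\qquad(w_{hil}+(\alpha e_i)_h)\,b_{hil}=o_{hil}b_{hil}.$$
This takes $1280\cdot15=19200$ bits. The two products add to $o_{hil}$, so $\gamma$ is recovered with error probability at most $1280\cdot2^{-15}<1/16$.

For fixed $\alpha,\beta,\tau$, the array $o$ is uniform subject to the eight constraints in (12), and it is independent of the array $b$. The encoded sum can be generated from $o$ and those $b_{hil}$ for which $o_{hil}=1$.

Call the execution *open* if, for some $(h,i)$, all ten bits $o_{hil}$ equal $1$. These ten bits are independent and uniform, so the probability of being open is at most $64\cdot2^{-10}=1/16$. If the execution is not open, at most nine bits from each group of ten in $b$ are needed. They are independent and uniform whatever $\beta$ is.

*Step 3: amplification.* Let $\nu$ be the largest power of $16$ not exceeding $\sqrt N$. We encode the instances in blocks of $\nu$, padding the last block with zeros. Take a function field over $\mathbb F_{256}$ of genus at most $\nu$ with at least $15\nu$ rational places. Choose distinct rational places: one called $P_\infty$, $\nu$ *data* places and $11\nu$ *share* places.

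Let $\mathcal L_d$ be the space of functions with no pole other than one of order at most $d$ at $P_\infty$. For $d\ge4\nu$, the Riemann–Roch theorem shows that evaluation of $\mathcal L_d$ at any set of at most $2\nu$ data or share places is surjective.

Encoder 1 picks any $\alpha\in\mathcal L_{4\nu}$ whose data values are the bits $u$, and a uniform $\tau\in\mathcal L_{8\nu}$ whose data values are the bits $z$. Encoder 2 picks a uniform $\beta\in\mathcal L_{4\nu}$ whose data values are the bits $v$. They run Step 2 independently at each share place, using $211200\,\nu$ bits in all. The function $\gamma=\alpha\beta+\tau$ is uniform among the members of $\mathcal L_{8\nu}$ with data values $uv+z$, and it is independent of $\beta$.

Distinct members of $\mathcal L_{8\nu}$ agree in at most $8\nu$ places, so they differ in at least $3\nu$ share places. Thus $\gamma$ is recovered if at most $\nu$ executions err. Given $\alpha,\beta,\tau$, the executions are independent. By Hoeffding's inequality, more than $\nu$ of them err with probability at most
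$$\exp\!\big(-2(5\nu/16)^2/(11\nu)\big)\le e^{-\nu/57}.$$
The same bound holds for the probability that more than $\nu$ executions are open.

The joint law of $\gamma$ and all the arrays $o$ depends only on the bits $uv+z$, and these variables are independent of $\beta$ and the arrays $b$. If at most $\nu$ executions are open, surjectivity shows that the values of $\beta$ at those places are independent and uniform whatever the bits $v$ are. Restricted to this event, the law of the encoded sum therefore depends only on the bits $uv+z$.

Over all blocks, the length is at most $211200(N+\nu)\le\kappa N$ for large $N$. The error probability and the total variation distance are both at most $Ne^{-\nu/57}$, which tends to zero because $\nu\ge\sqrt N/16$. ∎

## Appendix C: Analysis of the Scheme in Theorem 4

Put $D=E_1+E_2$, $B=(B_1,B_2)$ and $K=(K_1,K_2)$. The string $D$ has length $O(n)$. Lemma 13, Fano's inequality and continuity of entropy therefore give
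$$H(\mathbf G|D,\mathbf Q)=o(n),\qquad I(\mathbf T;D|\mathbf G,\mathbf Q)=o(n).\tag{13}$$

*Reliability.* The announcements determine $\Phi_0\mathbf A_0$. A uniform binary matrix satisfies the collision condition of Lemma 11. Part (a) of that lemma and the choice of $l_0$ give
$$H(\Phi_0\mathbf A_0|\mathbf Y_k,\mathbf Q,\Phi_0)=nH(A_0|Y_k,Q)+o(n).$$
Hence $H(\mathbf A_0|\mathbf Y_k,F)=o(n)$.

The announcements also determine $\Phi_1\mathbf A_0+D$, so $H(\mathbf G|\mathbf A_0,F)=o(n)$ by (13). Applying Lemma 11(a) to $(B,K_k)$ and to $B$, we obtain
$$\begin{aligned}H(K_k|\mathbf Y_k,F)&\le H(K_k|B,\mathbf Y_k,\mathbf A_0,\mathbf G,\mathbf Q,\varphi)+o(n)\\&=n\,[h_k(r+s^{(k)})-h_k(r)]+o(n).\end{aligned}$$
This is $o(n)$ by (5).

*Secrecy.* Put
$$Z=(\mathbf Y_e,\mathbf A_0,\mathbf G,\mathbf Q,B,\varphi,\Phi),\qquad P=(\Phi_0\mathbf A_1,\ \Phi_1\mathbf A_1+E_1).$$
The corresponding part of $F_2$ equals $P+(\Phi_0\mathbf A_0,\Phi_1\mathbf A_0+D)$. Thus $(\mathbf Y_e,F)$ is a function of $(Z,D,P)$, and
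$$H(K|\mathbf Y_e,F)\ge H(K|Z)-I(K;D|Z)-I(K;P|Z,D).\tag{14}$$

In the first term, $\Phi$ is independent of the other variables. Lemma 11(a) and (6) give
$$H(K|Z)=n\,[h_e(r+s)-h_e(r)]+o(n)=n(R_1+R_2)+o(n).$$

For the second term, $K$ is a function of $(\mathbf T,\varphi)$, and $D$ is generated from $(\mathbf T,\mathbf Q)$ with fresh randomness. By (13),
$$I(K;D|Z)\le I(\mathbf T,Z;D|\mathbf G,\mathbf Q)=I(\mathbf T;D|\mathbf G,\mathbf Q)=o(n).$$

For the third term, let $\Omega=(\mathbf T,\mathbf A_0,\mathbf Y_e,\mathbf Q)$. The triple $(K,Z,D)$ is a function of $(\Omega,\varphi,\Phi,E_1,E_2)$. Given $\Omega$, the triple $(\varphi,E_1,E_2)$ is independent of $(\mathbf A_1,\Phi)$. Hence
$$\begin{aligned}I(K;P|Z,D)&\le l_0+l_1-H(P|\Omega,\varphi,\Phi,E_1,E_2)\\&=l_0+l_1-H(\Phi\mathbf A_1|\Omega,\Phi).\end{aligned}$$
By (4), $(l_0+l_1)/n$ tends to a limit no larger than $H(A_1|A_0,T,Y_e,Q)$. Lemma 11(a) shows that the last difference is $o(n)$.

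Substituting in (14) gives $H(K|\mathbf Y_e,F)\ge n(R_1+R_2)-o(n)$, as required. ∎

## References

[1] O. O. Koyluoglu and H. El Gamal, "On the secrecy rate region for the interference channel," arXiv:0905.0036.

[2] O. O. Koyluoglu and H. El Gamal, "Cooperative encoding for secrecy in interference channels," *IEEE Trans. Inf. Theory*, 2011; arXiv:0905.3934.

[3] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, 1981.

[4] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[5] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[6] P. Sen, "Fully smooth one shot multipartite soft covering of quantum states without pairwise independence," arXiv:2410.17908.

[7] H.-F. Chong, M. Motani, H. K. Garg and H. El Gamal, "On the Han–Kobayashi region for the interference channel," *IEEE Trans. Inf. Theory*, 2008.

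[8] X. Tang, R. Liu, P. Spasojević and H. V. Poor, "Interference assisted secret communication," arXiv:0908.2397.

[9] M. Wiese and H. Boche, "Strong secrecy for multiple access channels," arXiv:1209.4557.

[10] X. He and A. Yener, "Providing secrecy with structured codes: Tools and applications to two-user Gaussian channels," arXiv:0907.5388.

[11] J. Xie and S. Ulukus, "Secure degrees of freedom of K-user Gaussian interference channels: A unified view," arXiv:1305.7214.

[12] S. Halevi, Y. Ishai, E. Kushilevitz and T. Rabin, "Additive randomized encodings and their applications," *CRYPTO*, 2023.

[13] N. Bitansky, S. Erabelli, R. Garg and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," Cryptology ePrint Archive, 2025/1442.

[14] H. Chen and R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," *CRYPTO*, 2006.

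[15] D. Harnik, Y. Ishai, E. Kushilevitz and J. B. Nielsen, "OT-combiners via secure computation," *TCC*, 2008.

[16] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[17] M. Hayashi, "Secure modulo sum via multiple access channel," arXiv:1812.10862.

[18] M. Goldenbaum, H. Boche and H. V. Poor, "On secure computation over the binary modulo-2 adder multiple-access wiretap channel," arXiv:1603.07227.

[19] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[20] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, 1993.

[21] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

[22] B. Alpern and F. B. Schneider, "Key exchange using 'keyless cryptography'," *Inf. Process. Lett.*, 1983.

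[23] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, "Cryptography from anonymity," *FOCS*, 2006.

[24] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

[25] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[26] A. Garcia and H. Stichtenoth, "On the asymptotic behaviour of some towers of function fields over finite fields," *J. Number Theory*, vol. 61, 1996.
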